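\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\alg}{\textsf{Coarsen}}

\title{Solving Laplacian systems in a network by coarsening it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many rounds of communication does a network need to solve a linear system in its own Laplacian? Known algorithms exceed the lower bounds by a factor $N^{o(1)}$, where $N$ is the number of vertices. We reduce this factor to a polylogarithm. In the CONGEST model, $\widetilde O(\sqrt N+\Delta)$ rounds suffice on every network of diameter $\Delta$, and $\widetilde O(\Delta)$ rounds suffice on planar and minor-free networks. When the topology is known, the algorithm is optimal up to polylogarithmic factors on each individual network. It contracts, deletes and reweights random edges while preserving only the low end of the spectrum. As a by-product, multigrid with piecewise constant interpolation runs in nearly linear time on every graph with polynomially bounded weights.
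\end{abstract}

\section{Introduction}

Many distributed graph algorithms are built from two operations: contracting edges, and aggregating values over the contracted sets. A polylogarithmic number of such \emph{minor-aggregation} rounds~\cite{zgyhs} is enough for minimum spanning trees, minimum cuts~\cite{gz} and approximate shortest paths~\cite{rghzl}. Each of these problems can therefore be solved in $\widetilde O(\sqrt N+\Delta)$ CONGEST rounds, where $\Delta$ is the hop diameter and a tilde hides powers of $\log N$.

Laplacian systems have been missing from this list. Forster, Goranci, Liu, Peng, Sun and Ye~\cite{fglpsy} solved them in $N^{o(1)}(\sqrt N+\Delta)$ rounds and proved a lower bound of $\widetilde\Omega(\sqrt N+\Delta)$. Anagnostides, Lenzen, Haeupler, Zuzic and Gouleakis~\cite{alhzg} refined these bounds, for known topologies, to $N^{o(1)}\mathrm{SQ}(G)$ and $\widetilde\Omega(\mathrm{SQ}(G))$. Here $\mathrm{SQ}(G)$ is the shortcut quality of the network~\cite{hwz}. To our knowledge these are the best bounds available, and it has remained open whether their superpolylogarithmic overhead is necessary.

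Two obstacles stand in the way. Parallel solvers of polylogarithmic depth~\cite{ps,klpss} create edges that the network does not have, and the cost of routing these edges compounds from level to level. Sparsifiers that are minors of the network~\cite{ls,fglpsy} avoid this cost. Their construction, however, calls a Laplacian solver many times, which leads to a branching recursion.

This paper removes both obstacles with an idea from graph coarsening. Loukas and Vandergheynst~\cite{lv} showed that contracting random edges nearly preserves the Laplacian on its first eigenvectors, a property they named \emph{restricted spectral similarity} (RSS). We prove that every graph can be reduced to a single vertex through polylogarithmically many minors, each satisfying a version of RSS with respect to the one before. Jacobi iterations repair the part of the spectrum that is lost, so the hierarchy yields a solver. We then observe that RSS is \emph{reversible}: one call to a solver for the fine graph gives a solver for the coarse graph. The hierarchy can thus be built without branching recursion.

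\textbf{Paper organization.} Section~\ref{sec:coarsening} defines the model and the RSS property, and Section~\ref{sec:algorithm} constructs the hierarchy. Section~\ref{sec:solvers} turns it into solvers, and Section~\ref{sec:implications} gives the main result, Theorem~\ref{thm:main}. Limitations are discussed last. Longer proofs are deferred to the appendix.

\section{Graph coarsening in a network}
\label{sec:coarsening}

The input is a connected simple graph $G$ with $N\ge2$ vertices, $M$ edges and positive integer weights bounded by $N^{O(1)}$.

We write $H$ for a connected weighted multigraph without loops that arises during the computation. It has $n$ vertices, $m$ edges, Laplacian $L$ and weighted degree matrix $D=\diag(d_v)$. We factor $L=U^\top U$, where the row of $U$ for an edge $e=uv$ is $\sqrt{w_e}\,(1_u-1_v)^\top$. For $n\ge2$, let
\[
Lx_k=\lambda_kDx_k,\qquad 0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2,
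\]
with the $x_k$ orthonormal with respect to $D$. A \emph{demand} is a vector whose entries sum to zero, and $\|x\|_L^2=x^\top Lx$.

\subsection{How does a network compute on a coarse graph?}

In the CONGEST model, each vertex sends $O(\log N)$ bits to each neighbor per round. We work in the minor-aggregation model~\cite{zgyhs,gz}, in which vertices and edges are processors and values have $\polylog N$ bits. A round has three steps.
\begin{enumerate}
\item Each edge decides whether it is contracted in this round. The connected components of the contracted edges are the \emph{supernodes}.
\item Each vertex supplies a value and learns an aggregate, such as the sum or minimum, of the values in its supernode.
\item Each edge between two supernodes learns both aggregates and supplies a value to each side. Each vertex learns an aggregate of the values supplied to its supernode.
\end{enumerate}
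With high probability, one such round can be simulated in $\widetilde O(\sqrt N+\Delta)$ CONGEST rounds. This improves to $\widetilde O(\Delta)$ if $G$ excludes a fixed minor, and to $\widetilde O(\mathrm{SQ}(G))$ if the unweighted topology is known in advance~\cite{gz,gh,hwz}.

A \emph{coarsening} $H_c$ of $H$ is a connected multigraph obtained by contracting some edges, deleting others and reweighting the rest. Loops are discarded and parallel edges are kept. Its \emph{coarsening matrix} $C$ has $C(i,v)=1$ if $v$ is merged into $i$, and zeros elsewhere. Thus $C$ sums demands over the contracted sets, and $C^\top$ is piecewise constant interpolation.

After any number of coarsenings, every vertex is still a connected set of network vertices and every edge is still a network edge. Multiplying by $L$, $U$, $C$ or their transposes therefore takes $O(1)$ rounds at every level.

\subsection{Restricted spectral similarity}

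Fix a cutoff frequency $q\in(0,1]$, and measure demands on $H$ by
\[
\|b\|_q^2=b^\top L^+b+q^{-1}\,b^\top D^{-1}b .
\]

\begin{definition}[RSS]
Let $H'$ be a connected multigraph with Laplacian $L'$, and let $C$ map vectors on $H$ to vectors on $H'$ with $1^\top C=1^\top$. Then $H'$ is \emph{$(\epsilon,q)$-similar to $H$ through $C$} if, for every demand $b$ on $H$,
\[
\big|(Cb)^\top L'^+(Cb)-b^\top L^+b\big|\le\epsilon\,\|b\|_q^2 .
\]
\end{definition}

For $b=Dx_k$ the permitted relative error is $\epsilon_k=\epsilon(1+\lambda_k/q)$. As in~\cite{lv}, each eigenvector has its own constant and only the first ones need to be accurate. As in~\cite{loukas,ls}, linear combinations are controlled too. When $H'$ is a coarsening of $H$, the matrix $C$ is understood to be its coarsening matrix.

\textbf{Two toy examples.} On a long unweighted path, contracting every second edge halves the resistance between the ends. It is better to toss a coin at each edge and either contract it or halve its weight. Resistances are then preserved in expectation, and smooth vectors average out the noise.

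Now give every second edge a huge weight. Half of the eigenvalues fall below $q$, and the noise on the light edges no longer averages out. In exchange, smooth vectors are almost constant on the heavy edges, so these can simply be contracted. We show next that one of these two strategies works on every graph.

\section{A randomized coarsening algorithm}
\label{sec:algorithm}

Let $\Lambda$ be a power of two between $c\log N$ and $2c\log N$, where $c$ is a sufficiently large constant. Set
\[
\eta=\Lambda^{-2},\qquad p=\Lambda^{-5},\qquad \sigma=\Lambda^{-16},\qquad q=\Lambda^{-82}.
\]
All graphs below have at most $N+1$ vertices and $N^2$ edges. ``With high probability'' means with failure probability at most any prescribed inverse polynomial in $N$.

Put $A=L+qD$ and define
\[
Q=qA^{-1}D,\qquad Y=UL^+U^\top,\qquad \Theta=Y-UA^{-1}U^\top .
\]
Their diagonal entries are denoted $r_v$, $\ell_e$ and $\theta_e$, and all lie in $[0,1]$. The number $\ell_e$ is the leverage score of $e$, and $\theta_e$ is the part of it carried by low frequencies. The number $r_v$ is large when a random walk from $v$ is likely to be at $v$ after about $1/q$ steps. We have
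\begin{equation}\label{eq:trace}
\sum_vr_v=\sum_{k=1}^n\frac{q}{q+\lambda_k}=1+\sum_e\theta_e .
\end{equation}
Hence either many vertices trap the walk, or most edges matter little at low frequencies. Algorithm~\ref{algorithm} has one step for each case.

\begin{algorithm}[t]
\caption{\alg}\label{algorithm}
\begin{algorithmic}[1]
\State \textbf{input}: $H$ with $n\ge2$. \quad \textbf{output}: $H_c$.
\State Find estimates $\tilde r_v$ within $\sigma$ of $r_v$.
\State $\mathcal T\gets\{v:\ \tilde r_v\ge2\sigma\text{ and $v$ has at most $1/\sigma$ incident edges}\}$.
\If{$|\mathcal T|\ge\sigma m$} \Comment{heavy-edge step}
\State Every vertex tosses a fair coin.
\State Each $u\in\mathcal T$ with tails contracts its heaviest edge if the other end has heads.
\Else \Comment{balanced step}
\State Find estimates $\tilde\ell_e\in[0,1]$ and $\tilde\theta_e$ within $\sigma$ of $\ell_e$ and $\theta_e$.
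\State Put each edge in $Z_0$ independently with probability $p$.
\State For $e\in Z_0$, let $o_e=\sum_{f\in Z_0}|K(e,f)|$, where $K=Y-\diag(\tilde\ell)$.
\State Run a test that accepts $e$ if $o_e\le\eta/4$ and rejects $e$ if $o_e>\eta$.
\State $Z\gets\{e\in Z_0:\ e\text{ is accepted and }\tilde\theta_e\le37\sigma\}$.
\For{each $e\in Z$ independently}
\State If $\tilde\ell_e\le1/2$: delete $e$ with probability $(1-\tilde\ell_e)/2$, otherwise double $w_e$.
\State If $\tilde\ell_e>1/2$: contract $e$ with probability $\tilde\ell_e/2$, otherwise halve $w_e$.
\EndFor
\EndIf
\end{algorithmic}
\end{algorithm}

The heavy-edge step is a variant of the contraction studied in~\cite{lv}, confined to trapping vertices. The four moves of the balanced step are due to Li and Schild~\cite{ls}; see also~\cite{bhg}. Selecting weakly interacting edges by flow localization and sketching follows~\cite{ls,fglpsy}.

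\subsection{Analysis of \alg}

In this section we assume that all estimates and tests meet their specifications, and that they do not depend on later coin tosses. Section~\ref{sec:implications} explains how to compute them. Let $m_c$ be the number of edges of $H_c$.

\begin{theorem}\label{thm:heavy}
After a heavy-edge step, $H_c$ is $(8q/\sigma^4,q)$-similar to $H$. Moreover, $\E[m_c]\le(1-\sigma/4)m$.
\end{theorem}

The error in this theorem tends to zero with $q$, while the fraction of edges removed depends only on $\sigma$. This allows the step to be repeated many times.

\begin{theorem}\label{thm:balanced}
After a balanced step, $H_c$ is connected and $\E[m_c]\le(1-p/16)m$. With probability at least $1-4me^{-\Lambda}$, it is $(17p\eta,q)$-similar to $H$.
\end{theorem}

\subsection{The hierarchy}

\begin{corollary}\label{cor:hierarchy}
With high probability, iterating \alg\ from $H_0$ gives graphs $H_0,\dots,H_J$ with $J\le5\Lambda^{17}$, such that $H_J$ is a single vertex, each $H_{j+1}$ is $(\epsilon_j,q)$-similar to $H_j$, and $\sum_j\epsilon_j\le1/20$.
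\end{corollary}

\begin{proof}
Let $H_j$ have $m_j$ edges and be the result of $h_j$ heavy-edge steps and $a_j$ balanced steps. By the two theorems,
\[
m_j\,(1-\sigma/4)^{-h_j}(1-p/16)^{-a_j}
\]
is a supermartingale. Stop when $m_j=0$, or $h_j=4\Lambda/\sigma$, or $a_j=16\Lambda/p$. If an edge remains at that time, the supermartingale is at least $e^\Lambda$. This has probability at most $m_0e^{-\Lambda}$.

Otherwise $J\le4\Lambda^{17}+16\Lambda^6$. By a union bound over the balanced steps, with high probability
\[
\sum_j\epsilon_j\le\frac{4\Lambda}{\sigma}\cdot\frac{8q}{\sigma^4}+\frac{16\Lambda}{p}\cdot17p\eta=\frac{304}{\Lambda}\le\frac1{20}.\qedhere
\]
\end{proof}

\section{Solving systems along the hierarchy}
\label{sec:solvers}

\subsection{Basic facts about solvers}

A \emph{solver} for $H$ is a linear map $B$ from demands to vectors such that the bilinear form $b'^\top Bb$ on demands is symmetric. It has \emph{error} $\rho$ if
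\[
|b^\top Bb-b^\top L^+b|\le\rho\,b^\top L^+b\qquad\text{for all demands }b.
\]
By symmetry, this is equivalent to $\|Bb-L^+b\|_L\le\rho\|L^+b\|_L$ for all demands $b$.

\begin{property}\label{prop:boost}
If $L^+/4\preceq B\preceq2L^+$ on demands, then $O(\log(2/\rho))$ applications of $B$ and $L$ give a solver with error $\rho$.
\end{property}

\begin{proof}
Iterate $x\gets x+\frac12B(b-Lx)$ from $x=0$. Modulo constant vectors, $I-\frac12BL$ is self-adjoint in the $L$ inner product, with spectrum in $[0,7/8]$.
\end{proof}

\subsection{From the RSS property to solvers}

Suppose that $H'$ is $(\epsilon,q)$-similar to $H$ through $C$, and let $B'$ be a solver for $H'$. The usual two-level cycle defines a map $B$ on $H$. Starting from $x=0$:
\begin{enumerate}
\item Repeat $x\gets x+\frac12D^{-1}(b-Lx)$ a total of $\nu=\lceil1/q\rceil$ times.
\item Set $x\gets x+C^\top B'C(b-Lx)$.
\item Perform $\nu$ more iterations as in step 1, and return $x$.
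\end{enumerate}
The next theorem is a form of the classical smoothing argument of multigrid theory~\cite{hackbusch}, with RSS as the approximation property.

\begin{theorem}\label{thm:cycle}
If $B'$ has error $\rho'$, then $B$ is a solver with error $(1+\epsilon)(1+\rho')-1$.
\end{theorem}

Nothing in this theorem requires $H'$ to be smaller than $H$. We can therefore exchange the roles of the two graphs.

\begin{theorem}\label{thm:reverse}
Let $H_c$ be a coarsening of $H$ with at least two vertices, in which no weight has more than doubled. If $H_c$ is $(\epsilon,q)$-similar to $H$ with $\epsilon\le1/2$, then $H$ is $(2\epsilon,q/2)$-similar to $H_c$ through
\[
C'=DC^\top(CDC^\top)^{-1}.
\]
\end{theorem}

The matrix $CDC^\top$ is diagonal, so $C'$ and its transpose also take $O(1)$ rounds to apply.

\begin{corollary}\label{cor:cycles}
A hierarchy as in Corollary~\ref{cor:hierarchy} has the following properties.
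\begin{enumerate}
\item[(a)] It gives a solver for $H_0$ with error $1/10$ that takes $O(\Lambda^{99})$ rounds.
\item[(b)] Given any solver for $H_0$ with error $1/10$ that takes $R$ rounds, the levels $H_0,\dots,H_j$ give a solver for $H_j$ with error $1/4$ that takes $R+O(\Lambda^{99})$ rounds.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), the zero map is exact on $H_J$. Applying Theorem~\ref{thm:cycle} at each level gives error at most $e^{1/20}-1<1/10$. For (b), start from $H_0$ and apply Theorems~\ref{thm:reverse} and~\ref{thm:cycle} at each level. The error is at most $1.1\,e^{1/10}-1<1/4$. In both cases, each level makes one call to the adjacent level and spends $O(1/q)$ further rounds.
\end{proof}

The solver in (a) is a multigrid \emph{V-cycle}. The solver in (b) uses no level beyond $j$, so it is available while the hierarchy is being built.

\section{Implications for distributed computing}
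\label{sec:implications}

The estimates and tests of \alg\ reduce to polylogarithmically many solves in the current graph. Corollary~\ref{cor:cycles}(b) supplies them.

\begin{lemma}\label{lem:build}
Given a solver for $H_0$ with error $1/10$ that takes $R\ge1$ rounds, a hierarchy as in Corollary~\ref{cor:hierarchy} can be built with high probability in $R\cdot\polylog N$ rounds.
\end{lemma}

The lemma consumes one solver and produces another, whose cost does not depend on $R$. We can therefore change the graph gradually and rebuild after each change, and the costs add instead of multiplying. We use the sequence $L+tI$ with $t$ repeatedly halved, a device from row sampling and streaming sparsification~\cite{lmp,klmms}.

\begin{theorem}\label{thm:main}
Let $L$ be the Laplacian of $G$, let $b$ be a demand with integer entries of size $N^{O(1)}$, and let $\delta\ge N^{-O(1)}$. A randomized algorithm with $\polylog N$ minor-aggregation rounds computes, with high probability, a vector $x$ such that
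\[
\|x-L^+b\|_L\le\delta\,\|L^+b\|_L .
\]
Each vertex $v$ starts with $b(v)$ and ends with $x(v)$.
\end{theorem}

The preprocessing is independent of $b$ and $\delta$. In exact arithmetic, any accuracy $\delta\le1/2$ then costs $O(\log(1/\delta))$ V-cycles. The simulations quoted in Section~\ref{sec:coarsening} give the following.

\begin{corollary}
In the CONGEST model, the problem of Theorem~\ref{thm:main} can be solved with high probability in
\begin{enumerate}
\item[(i)] $\widetilde O(\sqrt N+\Delta)$ rounds on every network;
\item[(ii)] $\widetilde O(\Delta)$ rounds on networks that exclude a fixed minor;
\item[(iii)] $\widetilde O(\mathrm{SQ}(G))$ rounds on every network whose topology is known.
\end{enumerate}
\end{corollary}

These bounds match the lower bounds of~\cite{fglpsy,alhzg} up to polylogarithmic factors.

\textbf{Aggregation multigrid.} Solvers based on piecewise constant interpolation scale well in experiments on general graphs~\cite{kmt,lb,livne}. The analyses known to us need assumptions on the degrees, the geometry or the attained coarsening ratio~\cite{bckz,nn}. The multigrid method of~\cite{klpss} needs no such assumptions, but it relies on elimination and sparsified Schur complements. A minor-aggregation round takes $\widetilde O(M)$ sequential time, so the proof of Theorem~\ref{thm:main} also yields the following.

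\begin{corollary}
The graph $G$ has a V-cycle with damped Jacobi smoothing, piecewise constant interpolation on connected sets, and reweighted minors as coarse graphs, which reduces the error in the $L$ norm by a factor of $10$. It can be constructed with high probability, and applied, in $\widetilde O(M)$ time.
\end{corollary}

\section{Discussion}

A coarse graph that is accurate only at low frequencies can stand in for the fine graph, and the fine graph can stand in for it. Together, these two facts determine the distributed complexity of Laplacian systems up to polylogarithmic factors.

The powers of the logarithm are very large and have not been optimized, so the result is an asymptotic one. It does not improve the sequential running time of Laplacian solvers, nor does it analyze the aggregation heuristics used in practice. The algorithm is randomized. Finally, attaining $\widetilde O(\mathrm{SQ}(G))$ rounds on arbitrary unknown topologies depends on the construction of shortcuts, as it does for minimum spanning trees.

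\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:heavy}}

Each $u\in\mathcal T$ contracts an edge with probability $1/4$. No edge is contracted by both of its ends. This proves the bound on $\E[m_c]$.

For similarity, we show that smooth vectors vary little across the chosen edges. The matrix $A$ is positive definite with nonpositive off-diagonal entries, so $A$ and its principal submatrices have nonnegative inverses. Hence $Q$ is nonnegative. Moreover, $Q1=1$ and $DQ$ is symmetric. Let $P=I-D^{-1}L$ be the random walk matrix. The identity $AQ=qD$ reads
\begin{equation}\label{eq:PQ}
PQ=(1+q)Q-qI .
\end{equation}

Fix $u\in\mathcal T$ and let $u'$ be the other end of its heaviest edge. Then $r_u\ge\sigma$ and $P(u,u')\ge\sigma$. Define
\[
\mu(v,y)=Q(v,y)-\frac{Q(v,u)Q(u,y)}{r_u}
=qd_y\Big(A^{-1}(v,y)-\frac{A^{-1}(v,u)A^{-1}(u,y)}{A^{-1}(u,u)}\Big).
\]
The last bracket vanishes if $v=u$ or $y=u$. Otherwise it is an entry of the inverse of $A$ with row and column $u$ removed. Thus $\mu\ge0$. By~\eqref{eq:PQ},
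\[
\sum_vP(u,v)\mu(v,y)=\frac q{r_u}Q(u,y)-q\,1_{\{y=u\}} .
\]
Keeping only the term $v=u'$ gives
\begin{equation}\label{eq:mu}
0\le\mu(u',y)\le\frac q{\sigma^2}\,Q(u,y).
\end{equation}

Let $b$ be a demand, and put $x=L^+b$ and $g=D^{-1}b$. Since $Ax=b+qDx$, we have $x=Q(x+g/q)$. The vector $z=x-x(u)1+g/q$ therefore satisfies $(Qz)(u)=0$ and $(Qz)(u')=x(u')-x(u)$. It follows that
\[
x(u')-x(u)=\sum_y\mu(u',y)z(y).
\]
By~\eqref{eq:mu} and the Cauchy--Schwarz inequality,
\[
(x(u')-x(u))^2\le\frac2{\sigma^4}\sum_yQ(u,y)\Big(q^2(x(y)-x(u))^2+g(y)^2\Big).
\]
Multiply by $d_u$, sum over $u\in\mathcal T$, and extend the sum on the right to all vertices. We have $\sum_ud_uQ(u,y)=d_y$. Since $I-Q$ has eigenvalues $\lambda_k/(q+\lambda_k)\le\lambda_k/q$, we also have
\[
\sum_{u,y}d_uQ(u,y)(x(y)-x(u))^2=2x^\top D(I-Q)x\le\frac2q\,x^\top Lx .
\]
Consequently,
\begin{equation}\label{eq:smooth}
\sum_{u\in\mathcal T}d_u(x(u')-x(u))^2\le\frac2{\sigma^4}\big(2q\,b^\top L^+b+b^\top D^{-1}b\big)\le\frac{4q}{\sigma^4}\|b\|_q^2 .
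\end{equation}

No weight changes in this step, so $L_c=CLC^\top$. Completing the square gives
\[
b^\top L^+b-(Cb)^\top L_c^+(Cb)=\min_{x_c}\|x-C^\top x_c\|_L^2\ge0 .
\]
Each contracted set is a star whose center has heads and whose leaves lie in $\mathcal T$. Let $x_c$ take the value of $x$ at each center and at each unmerged vertex. Because $L\preceq2D$, the minimum is at most twice the left side of~\eqref{eq:smooth}. \qed

\subsection{Proof of Theorem~\ref{thm:balanced}}

We use two published results.

\emph{Flow localization}~\cite{srs}. For every weighted graph on $n$ vertices, the matrix with entries $|Y(e,f)|$ has spectral norm $O(\log^2n)$. Splitting edges into parallel edges conjugates this matrix by an isometry, so the bound also holds for multigraphs. For $c$ large,
\begin{equation}\label{eq:local}
\sum_{e,f}|Y(e,f)|\le\Lambda^2m .
\end{equation}

\emph{Matrix Bernstein}~\cite{tropp}. If $X_i$ are independent centered symmetric $m\times m$ matrices with $\|X_i\|\le a$ and $\|\sum_i\E X_i^2\|\le v$, then $\|\sum_iX_i\|\ge\tau$ has probability at most $2m\exp(-\tau^2/(2v+2a\tau/3))$.

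\textbf{Size reduction.} Fewer than $\sigma m$ vertices lie in $\mathcal T$, and at most $2\sigma m$ have more than $1/\sigma$ incident edges. Every other vertex has $r_v\le3\sigma$. Since $n\le2m$, equation~\eqref{eq:trace} gives $\sum_e\theta_e\le9\sigma m$.

Together with~\eqref{eq:local}, this shows that at least $m/2$ edges satisfy both $\theta_e\le36\sigma$ and $\sum_f|Y(e,f)|\le4\Lambda^2$. For such an edge,
\[
\E[o_e\mid e\in Z_0]\le\sigma+4\Lambda^2p\le\eta/8 .
\]
By Markov's inequality, it lies in $Z$ with probability at least $p/2$. Each edge of $Z$ is deleted or contracted with probability at least $1/4$. The expected number of edges removed is thus at least $pm/16$.

\textbf{An exact formula for the error.} Say that $w_e$ is multiplied by $1+s_e$, with $s_e=\infty$ for contraction. For $e\in Z$, put $t_e=1/s_e$ and $\xi_e=1/(t_e+\tilde\ell_e)$. The four moves are:
\[
\begin{array}{l|cccc}
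&\text{delete}&\text{double}&\text{contract}&\text{halve}\\\hline
t_e&-1&1&0&-2\\
\xi_e&-1/(1-\tilde\ell_e)&1/(1+\tilde\ell_e)&1/\tilde\ell_e&-1/(2-\tilde\ell_e)\\
\text{probability}&(1-\tilde\ell_e)/2&(1+\tilde\ell_e)/2&\tilde\ell_e/2&(2-\tilde\ell_e)/2
\end{array}
\]
Given $Z$ and the estimates, the $\xi_e$ are independent and centered, and $|\xi_e|\le2$.

Let $T=\diag(t_e)$ and $\Xi=\diag(\xi_e)$, so that $T+Y_{ZZ}=\Xi^{-1}+K_{ZZ}$. The symmetric matrix $K_{ZZ}$ has absolute row sums at most $\eta$, and hence norm at most $\eta\le1/4$. By the Neumann series, $T+Y_{ZZ}$ is invertible and
\begin{equation}\label{eq:neumann}
\|(T+Y_{ZZ})^{-1}-\Xi\|\le\frac{4\eta}{1-2\eta}\le8\eta .
\end{equation}

Let $U_Z$ consist of the rows of $U$ indexed by $Z$. For a demand $b$, define
\[
\phi=UL^+b,\qquad h=(T+Y_{ZZ})^{-1}\phi_Z,\qquad x=L^+(b-U_Z^\top h).
\]
Then $U_Zx=\phi_Z-Y_{ZZ}h=Th$. On contracted edges this says $(Ux)_e=0$, so $x=C^\top x_c$ for some $x_c$. On the other edges of $Z$ it says $h_e=s_e(Ux)_e$.

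Now apply $C$ to $Lx+U_Z^\top h=b$. The terms belonging to edges inside a contracted set vanish, and we obtain $L_cx_c=Cb$. Every demand on $H_c$ has the form $Cb$, so $H_c$ is connected. Furthermore,
\begin{equation}\label{eq:update}
(Cb)^\top L_c^+(Cb)=b^\top x=b^\top L^+b-\phi_Z^\top(T+Y_{ZZ})^{-1}\phi_Z .
\end{equation}

\textbf{Concentration.} The vectors $y_k=Ux_k/\sqrt{\lambda_k}$, for $k\ge2$, are orthonormal, and
\[
\Theta=\sum_{k\ge2}\frac q{q+\lambda_k}\,y_ky_k^\top .
\]
Write $b=\sum_{k\ge2}\beta_kDx_k$. Then
\[
\phi=\sum_{k\ge2}\frac{\beta_k}{\sqrt{\lambda_k}}\,y_k
\qquad\text{and}\qquad
\|b\|_q^2=\sum_{k\ge2}\frac{\beta_k^2}{\lambda_k}\cdot\frac{q+\lambda_k}q .
\]
Hence $\phi=\Theta^{1/2}z$ for a vector $z$ with $\|z\|_2=\|b\|_q$. Let $a_e$ be column $e$ of $\Theta^{1/2}$. Then $\phi_e=a_e^\top z$, $\|a_e\|_2^2=\theta_e$ and $\sum_ea_ea_e^\top=\Theta\preceq I$.

Every edge of $Z$ has $\theta_e\le38\sigma$. Apply matrix Bernstein to
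\[
\sum_{e:\ \theta_e\le38\sigma}\big(1_{\{e\in Z_0\}}-p\big)a_ea_e^\top
\qquad\text{and, given $Z$, to}\qquad
\sum_{e\in Z}\xi_e\,a_ea_e^\top .
\]
In both cases we may take $a=76\sigma$ and $v=152\sigma$. For $\tau=p\eta$, the exponent has magnitude at least $\tau^2/(400\sigma)=\Lambda^2/400\ge\Lambda$. So both sums have norm at most $p\eta$, except with probability $4me^{-\Lambda}$.

On this event, simultaneously for all demands $b$,
\[
\|\phi_Z\|_2^2\le2p\,\|b\|_q^2\qquad\text{and}\qquad|\phi_Z^\top\Xi\,\phi_Z|\le p\eta\,\|b\|_q^2 .
\]
By~\eqref{eq:neumann}, the last term of~\eqref{eq:update} is at most $17p\eta\|b\|_q^2$ in absolute value. \qed

\subsection{Proof of Theorem~\ref{thm:cycle}}

Let $S=I-\frac12D^{-1}L$ and $b=Lx$. Following the error through the three steps gives
\[
x-Bb=S^\nu(I-C^\top B'CL)S^\nu x .
\]
The matrix $LS^\nu$ is symmetric. With $g=LS^\nu x$, we therefore have
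\[
b^\top L^+b-b^\top Bb=g^\top L^+g-(Cg)^\top B'(Cg).
\]
The same identity for two different demands shows that $B$ is symmetric. The right side has absolute value at most
\[
\epsilon\|g\|_q^2+\rho'\,(Cg)^\top L'^+(Cg)\le\big(\epsilon+\rho'(1+\epsilon)\big)\|g\|_q^2 .
\]
Finally, writing $x=\sum_k\alpha_kx_k$,
\[
\|g\|_q^2=\sum_k\alpha_k^2\lambda_k\Big(1+\frac{\lambda_k}q\Big)\Big(1-\frac{\lambda_k}2\Big)^{2\nu}\le\sum_k\alpha_k^2\lambda_k=b^\top L^+b,
\]
because $(1+\lambda/q)e^{-\nu\lambda}\le1$ for $\lambda\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:reverse}}

Since $CC'=I$ and $1^\top C=1^\top$, we have $1^\top C'=1^\top$. Let $b_c$ be a demand on $H_c$ and put $b=C'b_c$, so that $Cb=b_c$. The assumption on the weights gives $D_c\preceq2CDC^\top$, and thus
\[
q^{-1}b^\top D^{-1}b=q^{-1}b_c^\top(CDC^\top)^{-1}b_c\le\gamma,\qquad\text{where }\gamma=2q^{-1}b_c^\top D_c^{-1}b_c .
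\]
Set $\alpha=b^\top L^+b$ and $\alpha_c=b_c^\top L_c^+b_c$. Similarity implies
\[
|\alpha-\alpha_c|\le\epsilon(\alpha+\gamma)\le\epsilon(\alpha_c+\gamma)+\epsilon|\alpha-\alpha_c| .
\]
Therefore $|\alpha-\alpha_c|\le2\epsilon(\alpha_c+\gamma)=2\epsilon\|b_c\|_{q/2}^2$. \qed

\subsection{Proof of Lemma~\ref{lem:build}}

Each network edge stores its status and weight at every level. Each coarse vertex is represented by its member with the smallest identifier. Counting, tossing coins and finding heaviest edges take $O(1)$ rounds. It remains to implement the estimates and the test.

\textbf{Matrix products.} Suppose that $H_0,\dots,H_j$ have been built within the error budget of Corollary~\ref{cor:hierarchy}. Corollary~\ref{cor:cycles}(b) and Property~\ref{prop:boost} give a solver for $H_j$ with error $e^{-\Lambda}$ in $R\cdot\polylog N$ rounds. Since $qD\preceq A\preceq3D$, we can apply $A^{-1}$ to the same relative accuracy with $O(\Lambda/q)$ damped Jacobi iterations.

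We can thus multiply by fixed matrices that are within $2e^{-\Lambda}$, in spectral norm, of $Y$, $\Theta$ and $D^{1/2}QD^{-1/2}$. Using them changes each diagonal entry and each $o_e$ by at most $2\sqrt m\,e^{-\Lambda}\le\sigma/4$.

\textbf{Diagonals.} Each of these three matrices $X$ has norm at most $2$. For a vector $g$ of independent random signs, $g_i(Xg)_i-X(i,i)$ is a sum of independent signs whose coefficients have Euclidean norm at most $2$. By Hoeffding's inequality, the average of $O(\Lambda/\sigma^2)$ samples estimates $X(i,i)$ within $\sigma/2$, except with probability $e^{-\Lambda}$. After clipping to $[0,1]$, this gives $\tilde\ell_e$, $\tilde\theta_e$ and $\tilde r_v$.

\textbf{The test.} We use Indyk's sketch~\cite{indyk}. Let $g$ have independent standard Cauchy entries on $Z_0$ and zeros elsewhere. Then $(Kg)_e$ is distributed as $o_e$ times a standard Cauchy variable. The median of $O(\Lambda)$ samples of $|(Kg)_e|$ is within a factor $3/2$ of $o_e$, except with probability $e^{-\Lambda}$. Accept $e$ if this median is at most $\eta/2$.

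\textbf{Success probability.} All samples are fresh. Compare the algorithm with an ideal process in which every failed estimate or test is replaced by a correct one. Corollary~\ref{cor:hierarchy} applies to that process. By induction over the levels and a union bound, the two processes coincide with high probability. There are $O(\Lambda^{17})$ levels, each costing $R\cdot\polylog N$ rounds. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For $t>0$, let $G^t$ be $G$ together with a new vertex $z$, joined to every other vertex by an edge of weight $t$. Let $L^t$ be its Laplacian.

A round on $G^t$ takes $O(1)$ rounds on $G$, as for the virtual nodes of~\cite{gz}. Indeed, each vertex simulates its own edge to $z$. We first contract the chosen edges of $G$ and mark the supernodes that have a contracted edge to $z$. Aggregates over $z$ and the marked supernodes are then computed by contracting all of $G$, with unmarked vertices supplying a neutral value.

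\textbf{Start.} Let $t$ be the least power of two that is at least twice the maximum weighted degree of $G$. Let $L_\star$ be the Laplacian of the star formed by the new edges. Then $L_\star\preceq L^t\preceq2L_\star$. The star is solved exactly by $x(z)=0$ and $x(v)=b(v)/t$. Property~\ref{prop:boost} gives a solver for $G^t$ with error $1/10$, and Lemma~\ref{lem:build} gives a hierarchy.

\textbf{Halving.} Suppose that we have a hierarchy for $G^{2t}$, with V-cycle $B$. Since $L^t\preceq L^{2t}\preceq2L^t$, on demands we have
\[
0.45\,(L^t)^+\preceq B\preceq1.1\,(L^t)^+ .
\]
By Property~\ref{prop:boost}, $G^t$ has a solver with error $1/10$ that takes $O(\Lambda^{99})$ rounds. Lemma~\ref{lem:build} builds a hierarchy for $G^t$, and the old hierarchy is discarded. By Corollary~\ref{cor:cycles}(a), the same polylogarithmic bound on the cost holds at every halving.

\textbf{End.} After $O(\log N)$ halvings, $t\le N^{-2}$. Since $G$ is connected and its weights are at least $1$, the smallest nonzero eigenvalue of $L$ is at least $N^{-2}$. For a demand $b$ on $G$, extended by $b(z)=0$, it follows that
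\[
b^\top(L^t)^+b=b^\top(L+tI)^{-1}b\in\big[\tfrac12\,b^\top L^+b,\ b^\top L^+b\big].
\]
One more use of Property~\ref{prop:boost} and Lemma~\ref{lem:build} gives a hierarchy for $G$ itself. Then $O(\log(2/\delta))$ V-cycles reach error $\delta/2$. A union bound covers the $O(\log N)$ constructions.

\textbf{Precision.} A weight changes by at most a factor of two per level. All weights are therefore dyadic rationals with $\polylog N$ bits and are stored exactly. The probabilities in the balanced step are computed exactly from the stored estimates $\tilde\ell_e$.

Every solve or matrix product above is a linear computation of polylogarithmic depth and polynomial fan-in, with coefficients of size at most $2^{\polylog N}$. With high probability, all Cauchy samples have size at most $e^\Lambda$. Intermediate values, and the amplification of rounding errors, are thus bounded by $2^{\polylog N}$.

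Fixed-point arithmetic with $\polylog N$ bits then makes all rounding errors smaller than any required inverse polynomial in $N$. The estimates and the test have this much slack. So does the final answer, because $\|L^+b\|_L\ge N^{-O(1)}$ for a nonzero integer demand. \qed

\end{document}
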